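\documentclass{article}

\usepackage[margin=1.2in]{geometry}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{url}
\newtheorem{theorem}{Theorem}

\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\sign}{sign}
\newcommand{\LIS}{L_{\mathrm{IS}}}
\newcommand{\LC}{L_{\mathrm{CLIP}}}
\newcommand{\LK}{\mathcal{L}_{\mathrm{KL}}}
\newcommand{\Ik}{\mathcal{I}_{\mathrm{kill}}}

\title{An envelope perspective on PPO-Clip:\\ The per-sample KL identity from one inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Proximal Policy Optimization (PPO) restrains a policy update either by
clipping importance ratios or by a Kullback--Leibler penalty. Colletti
and Holzinger showed that the two surrogates have the same gradient
once each sample receives its own penalty coefficient. Their proof
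differentiates the clipped surrogate region by region and then matches
the two gradients. We derive the identity from one inequality: the sum
of the positive terms of a list is at least the sum of any sublist.
The proof takes a few lines and never differentiates the minimum. It
covers every point at which the clipped surrogate is differentiable,
including such points on the clip boundary. The slack in the same
inequality locates the remaining points, which form a set of measure
zero.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Proximal Policy Optimization \citep{schulman2017ppo} improves a policy
by taking several gradient steps on one batch of experience. It comes
with two ways of discouraging a large update. PPO-Clip caps the gain
that a sample can obtain from a change in its importance ratio. PPO-KL
charges for divergence from the policy that collected the batch.
\citet[Theorem~1]{colletti2026klip} prove that the second reproduces
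the gradient of the first when its coefficient is chosen sample by
sample. Their argument computes the clipped gradient on three index
sets, two of which split further, computes the penalised gradient, and
compares the results in two cases.

Earlier work offers several compact descriptions of the clip.
\citet{achiam2018spinning} reduces each term to the minimum of the
unclipped term and a constant determined by the advantage.
\citet{hsu2020revisiting} write the gradient with an indicator of the
samples that remain active. \citet{huang2021hinge} treat the objective
as a hinge loss, and \citet{su2026closed} handle its corners with
Clarke derivatives. Closest to our argument, \citet{kuba2022mirror}
express the gap between the unclipped and clipped objectives through a
positive part; the same gap appears in piecewise form in
\citep[Appendix~A]{colletti2026klip}. Any of these descriptions
shortens the original computation, but deriving a gradient formula from
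it in the usual way still means differentiating branch by branch.

We show that this step can be dropped. The gap is bounded below by the
contribution of the samples that are killed at the current parameter,
and the bound is tight there. Two differentiable functions that touch
in this way share a gradient, and that is the identity. The touching
argument is the classical one behind the envelope theorem
\citep{danskin1966,milgrom2002envelope}. Our contribution is to apply
it to the gap of \citet{kuba2022mirror}; the identity and its
coefficient are due to \citet{colletti2026klip}. The proof assumes none
of these results.

Section~\ref{sec:background} defines the surrogates.
Section~\ref{sec:theorem} proves the identity, determines the
exceptional set, and compares the argument with the earlier routes.
Section~\ref{sec:discussion} records two by-products.

\section{Background}
\label{sec:background}

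\subsection{The surrogate objective}

A policy $\pi_\theta$ has produced $N$ trajectories of length $H$. We
use one index $j=(i,t)$ for step $t$ of trajectory $i$. The state
$s_j$, action $a_j$ and advantage estimate $\hat A_j\in\mathbb{R}$ are
fixed data. We write $\vartheta$ for the variable parameter, ranging
over an open subset of $\mathbb{R}^d$, and $\theta'$ for the point at
which gradients are taken. As in \citep{colletti2026klip}, the
likelihoods $\pi_j(\vartheta)=\pi_\vartheta(a_j\mid s_j)$ are taken to
be positive and differentiable. The importance ratios and the unclipped
surrogate are
\[
w_j(\vartheta)=\frac{\pi_j(\vartheta)}{\pi_j(\theta)},
\qquad
\LIS=\frac1N\sum_j w_j\hat A_j .
\]
The chain rule gives $\nabla w_j=w_j\nabla\log\pi_j$.

\subsection{PPO-Clip}

Fix $\epsilon\in(0,1)$, and let $\clip(w)$ be the point of the band
$[1-\epsilon,1+\epsilon]$ nearest to $w$. The clipped objective is
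\[
\LC=\frac1N\sum_j\min\bigl\{w_j\hat A_j,\ \clip(w_j)\hat A_j\bigr\}.
\]

\subsection{PPO-KL}

Charge sample $j$ the KL estimate $-\log w_j$ with a real coefficient
$\beta_j$. Up to an additive constant, the resulting objective is
\[
\LK=\LIS+\frac1N\sum_j\beta_j\log\pi_j .
\]
The $\beta_j$ are stop-gradient coefficients: they may be chosen using
$\theta'$, but they are constant in $\vartheta$.

\section{The envelope view of PPO-Clip}
\label{sec:theorem}

\subsection{The killed samples}

The samples killed at $\theta'$ are those in
\[
\Ik=\bigl\{j: w_j(\theta')>1+\epsilon,\ \hat A_j>0\bigr\}
\cup\bigl\{j: w_j(\theta')<1-\epsilon,\ \hat A_j<0\bigr\}.
\]
Its complement is the set
$\mathcal{I}_{\mathrm{in}}\cup\mathcal{I}_{\mathrm{pass}}$ of
\citep{colletti2026klip}. Define the \emph{excess} of sample $j$ as the
function
\[
e_j=\bigl(w_j-\clip(w_j)\bigr)\hat A_j .
\]
The first factor is positive above the band, negative below it and zero
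on it, so $\Ik=\{j:e_j(\theta')>0\}$.

\subsection{Gradient identity}

\begin{theorem}[Per-sample gradient identity \citep{colletti2026klip}]
\label{thm:identity}
Fix $\theta'$. Set $\beta_j=-w_j(\theta')\hat A_j$ for $j\in\Ik$ and
$\beta_j=0$ for all other $j$. If $\LC$ is differentiable at $\theta'$,
then
\[
\nabla\LC(\theta')=\nabla\LK(\theta').
\]
It is differentiable at $\theta'$ whenever no ratio $w_j(\theta')$
equals $1\pm\epsilon$.
\end{theorem}

\begin{proof}
Keep the set $\Ik$ fixed as $\vartheta$ varies. Since
$x-\min\{x,y\}=\max\{x-y,0\}$,
\begin{equation}
N(\LIS-\LC)\;=\;\sum_j\max\{e_j,0\}\;\ge\;\sum_{j\in\Ik}e_j ,
\qquad\text{with equality at }\theta'.
\label{eq:touch}
\end{equation}
For $j\in\Ik$ the function $\clip(w_j)$ is constant near $\theta'$, so
at $\theta'$
\[
\nabla e_j=\hat A_jw_j\nabla\log\pi_j=-\beta_j\nabla\log\pi_j .
\]
The right side of \eqref{eq:touch} therefore has gradient
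$N\nabla(\LIS-\LK)$ at $\theta'$. The left side, if differentiable, has
the same gradient, because the difference of the two sides has a
minimum there. This is the identity.

If no ratio equals $1\pm\epsilon$, then by continuity the same samples
are killed at all nearby parameters. So \eqref{eq:touch} is an equality
near $\theta'$, and $\LC$ is differentiable at $\theta'$.
\end{proof}

The proof applies to any finite collection of samples. It thus gives
the identity for each minibatch and for each single sample, however far
$\theta'$ is from $\theta$.

\subsection{The exceptional set}

The statement in \citep{colletti2026klip} adds, without proof, that the
excluded parameters are kinks and have measure zero. We supply this
part by examining the slack in \eqref{eq:touch}.

\begin{theorem}[Kinks of PPO-Clip]
\label{thm:kinks}
The function $\LC$ fails to be differentiable at $\theta'$ exactly when
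some sample satisfies
\[
w_j(\theta')=1+\epsilon\sign\hat A_j
\qquad\text{and}\qquad
\hat A_j\nabla w_j(\theta')\neq0 .
\]
These parameters form a set of Lebesgue measure zero.
\end{theorem}

\begin{proof}
Let $R$ be the left side of \eqref{eq:touch} minus the right side. Then
$\LC$ is differentiable at $\theta'$ if and only if $R$ is. Since
$R\ge0=R(\theta')$, this is equivalent to $R(\theta'+h)=o(\|h\|)$.

Let $T$ consist of the samples with $\hat A_j\ne0$ and
$w_j(\theta')=1+\epsilon\sign\hat A_j$. Samples outside $T$ keep their
status, killed or not, near $\theta'$, and so contribute nothing to $R$
there. A sample in $T$ lies outside $\Ik$. It is killed exactly where
$\hat A_j(w_j-w_j(\theta'))$ is positive, and there $e_j$ equals this
quantity. Hence
\[
R(\theta'+h)=\sum_{j\in T}\max\bigl\{\hat A_j\nabla w_j(\theta')\cdot h,\ 0\bigr\}+o(\|h\|).
\]
The summands are non-negative and positively homogeneous in $h$. Their
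sum is therefore $o(\|h\|)$ if and only if
$\hat A_j\nabla w_j(\theta')=0$ for every $j\in T$.

Every kink thus lies in one of the finitely many Borel sets
$\{w_j=1\pm\epsilon,\ \partial_kw_j\ne0\}$, where $1\le k\le d$. Such a
set meets each line parallel to the $k$th axis in isolated points, hence
in a countable set. It has measure zero by Fubini's theorem.
\end{proof}

\paragraph{Kinks and boundary points.}
The wording of \citep{colletti2026klip} identifies the kinks with the
set $B$ of parameters at which some ratio equals $1\pm\epsilon$. In
general $B$ is larger, and it can have positive measure. Take a
two-action policy, a single sample, $\theta=0$ and
$\pi_1(\vartheta)=(1+\epsilon f(\vartheta))/2$, where
$f:\mathbb{R}\to[0,1]$ is smooth, $f(0)=0$, and $f=1$ on $[1,\infty)$.
Then $\LC=(1+\epsilon f)\hat A_1$ is smooth, while
$B\supseteq[1,\infty)$. An almost-everywhere identity for general
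policies must therefore include the differentiable points of $B$, as
Theorem~\ref{thm:identity} does.

If the $\pi_j$ are real-analytic on a connected domain, then $B$ itself
has measure zero. Indeed, $w_j-(1\pm\epsilon)$ is non-zero at $\theta$,
and a real-analytic function on a connected open set either vanishes
identically or has a zero set of measure zero \citep{mityagin2015zero}.

\subsection{Interpretation}

The left side of \eqref{eq:touch} is the maximum of $\sum_{j\in S}e_j$
over all sets $S$ of samples, and $\Ik$ is a maximiser at $\theta'$.
Freezing the maximiser leaves the gradient unchanged, and the KL term
cancels the frozen sum to first order. Only the killed samples are ever
differentiated through the clip, and for them it is constant.

Table~\ref{tab:routes} shows what this saves. Off the boundary, the
identity follows by substitution from the indicator formula of
\citet{hsu2020revisiting}, but the case analysis then sits in the proof
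of that formula. The shortest complete route we can assemble from
earlier work first reduces each term to a hinge according to the sign
of $\hat A_j$, and then differentiates on either side of the corner.
Differentiating $\max\{e_j,0\}$ directly does not avoid the cases
either. Every sample inside the band has $e_j=0$, where the positive
part has its corner, so the three regions $e_j>0$, $e_j=0$ and $e_j<0$
need separate treatment. They are precisely the three index sets of the
original proof. The inequality discards the last two together, along
with the boundary samples.

\begin{table}[ht]
\centering
\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{@{}p{3.1cm}p{6.2cm}p{3.9cm}@{}}
\toprule
\textbf{Route} & \textbf{Treatment of the minimum} & \textbf{Points covered}\\
\midrule
Original proof \citep{colletti2026klip}
 & differentiate on five regions of $(w,\hat A)$, grouped into three sets
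 & off the boundary\\
Hinge form \citep{achiam2018spinning,huang2021hinge}
 & rewrite for each sign of $\hat A$, then differentiate on each side of the corner
 & off the corners\\
Theorem~\ref{thm:identity}
 & one inequality
 & wherever $\nabla\LC$ exists\\
\bottomrule
\end{tabular}
\caption{Three routes to the gradient identity. All three also use
$\nabla w_j=w_j\nabla\log\pi_j$.}
\label{tab:routes}
\end{table}

\section{Discussion}
\label{sec:discussion}

The argument has two by-products. First, inequality \eqref{eq:touch}
and the gradient of its right side do not depend on $\LC$ being
differentiable. At every $\theta'$, kinks included, they give
\[
\LC(\theta'+h)\;\le\;\LC(\theta')+\nabla\LK(\theta')\cdot h+o(\|h\|).
\]
The per-sample KL gradient is thus always a Fr\'echet supergradient of
the clipped objective. Second, the proof of Theorem~\ref{thm:identity}
uses neither the symmetry of the band nor the fact that all samples
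share it. It holds unchanged when sample $j$ is clipped to its own fixed
interval $[l_j,u_j]$, with $l_j$ and $u_j$ in place of $1-\epsilon$ and
$1+\epsilon$.

\end{document}
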